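# A Completeness Theory of Learned Cause-Effect Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Cause-effect inference can be learned: one simulates labelled distributions from a *Mother distribution* and trains a classifier on samples from them. The resulting guarantees hold on average over the simulator, whereas a hand-crafted method is guaranteed at every distribution of its model. We prove that this gap can always be closed. Take any labelled family of densities on which some method is consistent. Then a single Mother distribution on that family has a Bayes classifier that is consistent at *every* member. Any simulator on the family acquires this property after an arbitrarily small contamination. We assume no compactness, smoothness, entropy bound or Kullback–Leibler condition.

We also determine the statistical cost. Wherever the given method needs $m$ observations, the Bayes classifier, run on sample sizes that are powers of two, needs $O(m\log\log m)$. This factor is optimal. The results cover causal graphs and extend to real-valued causal quantities.

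## 1. Introduction

Most methods for inferring causes from observations begin with a model, such as additive noise, under which the causal structure is a function of the joint distribution. A statistic is then designed by hand and shown to recover the structure at every distribution of the model.

Lopez-Paz et al. (2015) analyzed a different route. A Mother distribution generates probability distributions together with their causal labels. A sample, or *bag*, is drawn from each distribution, and a classifier is trained to predict labels from bags. They bounded the excess risk of this classifier when test cases come from the same Mother distribution as the training cases. Since real labelled pairs are scarce, they also trained on a synthetic Mother distribution and tested on real data. This is now the usual practice (Lorch et al., 2022; Ke et al., 2023).

The bound does not cover that practice, because real distributions are not drawn from the simulator. This leaves a basic question open. *Can learning from simulations replace the design of causal methods, or are some problems solvable by a hand-crafted method at every distribution while every simulator fails somewhere?* We show that simulation suffices, and we determine how many additional observations it costs.

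### 1.1. Prior Art

Classifiers trained on simulated causal models can fail on distributions unlike those seen in training (Montagna et al., 2024; Deng et al., 2026). With unlimited training data, a consistent learner computes the Bayes classifier whose prior is the Mother distribution. Existing analyses of this classifier fix the prior. Dhir et al. (2024) study its average error, and Qiao et al. (2026) and Flaxman et al. (2026) obtain consistency under identifiability and regularity hypotheses.

In Bayesian statistics, Doob (1949) proved that posteriors are consistent at *almost every* parameter under the prior. See Ritov et al. (2014) for a version with rates. The exceptional set can be topologically large (Freedman, 1965), and natural priors can fail (Diaconis & Freedman, 1986).

Guarantees at *every* parameter are known under additional structure. Freedman (1963) treats the family of all distributions on a countable set. Schwartz (1965), Ghosal et al. (2000) and Hoffmann et al. (2015) require prior mass on likelihoods close to the truth, together with testing or complexity conditions. For the additive noise family of Section 5, no prior satisfies Schwartz's condition everywhere.

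Three lines of work ask, as we do, whether restricting attention to Bayes rules loses anything:

- Complete class theorems (Wald, 1950) compare a rule with Bayes rules, or their limits, at one sample size. Luedtke et al. (2020) search numerically for least favorable priors.
- Juhl (1993) shows that solvable inductive problems about deterministic data streams have Bayesian solutions.
- Ryabko (2019) shows that, over a finite alphabet, a countable mixture matches the cumulative logarithmic loss of any predictor on any class, up to an additive $O(\log n)$.

The last two are the closest in spirit to our results. Neither gives recovery of a label from random samples.

### 1.2. Our Contribution

Our main results, which to our knowledge are new, hold for an arbitrary dominated family.

1. A Mother distribution that is consistent everywhere exists if and only if any method that is consistent everywhere exists (Theorem 2).
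2. One Mother distribution matches the sample complexity of a given method at every distribution, up to a factor $\log\log$ on bag sizes that are powers of two, and up to a factor $\log$ on all bag sizes (Theorem 3). The first factor cannot be improved (Theorem 4).
3. These guarantees pass to classifiers trained on kernel mean embeddings (Theorem 5) and to labels in metric spaces (Theorem 6).

These are existence theorems. We give no efficient construction of the simulator and no bound on the number of simulated bags.

Section 2 presents the tool that builds Mother distributions. Section 3 contains the results on classification, Section 4 extends them, and Section 5 gives applications. Proofs are in the appendix, and Table 1 lists the notation.

| Symbol | Meaning |
|---|---|
| $\mathcal P$, $l(P)\in\mathcal L$ | Family of distributions on $\mathcal Z$; label of $P$ |
| $S_n$, $p(S_n)$ | Bag of $n$ observations; its likelihood under $P$ |
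| $\mathscr M$, $\eta_n$ | Mother distribution; posterior of the label given $S_n$ |
| $w$, $L_n^w$ | Weights on $\mathcal P$; mixture likelihood |
| $V$, $\Vert w\Vert$ | Price function; cost of $w$ |
| $T$, $m(P)$ | Hand-crafted rule; its sample complexity at $P$ |
| $\mu(P)$ | Gaussian kernel mean embedding of $P$ |

*Table 1. Notation.*

## 2. Mother Distributions as Weighted Families

Let $\mathcal P$ be a nonempty set of probability measures on a measurable space $\mathcal Z$. We assume that its members have densities with respect to one $\sigma$-finite measure $\nu$, which we may take to be a probability measure. We write $p,q$ for the densities of $P,Q$, and $p(S_n)=\prod_{i\le n}p(z_i)$ for a bag $S_n=(z_1,\dots,z_n)$.

A *price* is a function $V$ from $\mathcal P$ to the reals that is bounded below by a positive constant. A *weight* is a function $w:\mathcal P\to[0,\infty)$ of finite cost
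$$\|w\|=\sum_{Q\in\mathcal P}w(Q)V(Q).$$
A weight has countable support and finite mass $|w|=\sum_Qw(Q)$. If $w\neq0$, it defines the Mother distribution $w/|w|$. We put
$$L_n^w(S_n)=\sum_Qw(Q)\,q(S_n),$$
and call $w$ *covering* if $L_n^w>0$ holds $P^n$-almost surely for all $P\in\mathcal P$ and all $n$. The unit weight at $P$ is $\mathbf 1_P$.

Adding weight to $P$ raises the unnormalized Bayes risk at a rate equal to the risk of the current posterior *at $P$*. We therefore keep adding weight as long as the Bayes risk grows faster than the cost. A good hand-crafted rule bounds the Bayes risk by a fraction of the cost, so this process stops at finite cost. At that point no member of $\mathcal P$ has large risk, including the members that received no weight.

The next lemma makes this precise. It is an instance of the ordering principle of Ekeland (1974) and Brézis & Browder (1976), which goes back to Bishop & Phelps (1961).

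**Lemma 1.** *Let $\Phi$ be a nondecreasing function of weights with $0\le\Phi(w)\le\alpha\|w\|+\kappa$, where $0\le\alpha<1$ and $\kappa<\infty$. For every weight $w_0$ there is a weight $w\ge w_0$ such that*
$$\|w\|-\|w_0\|\le\Phi(w)-\Phi(w_0),\tag{1}$$
$$\Phi(w+t\mathbf 1_P)-\Phi(w)\le tV(P)\qquad\text{for all }P\in\mathcal P,\ t>0.\tag{2}$$
*In particular, $\|w\|\le(\|w_0\|+\kappa)/(1-\alpha)$.*

*Proof.* See Section B.1. ∎

## 3. A Theory of Causal Inference from Simulated Distributions

The setup of this section is as follows.

1. Each $P\in\mathcal P$ has a label $l(P)$ in a countable set $\mathcal L$. Labels may be causal directions, the additional labels "confounded" and "independent", or graphs. We assume no regularity of $\mathcal P$ or $l$.
2. A Mother distribution $\mathscr M$ is a probability measure on $\mathcal P$. It draws $Q$ and outputs the label $l(Q)$ with a bag $S_n\sim Q^n$. It does not depend on $n$.
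3. We write $\eta_n$ for the conditional law of the label given $S_n$ under $\mathscr M$. The *Bayes classifier* outputs a label maximizing $\eta_n$.
4. At test time, the bag consists of the first $n$ terms of an i.i.d. sequence from an *arbitrary* $P\in\mathcal P$.
5. A *rule* is a sequence of measurable maps $T_m:\mathcal Z^m\to\mathcal L$. Its *sample complexity* $m(P)$ is the least $m_0\ge1$ such that $P^m(T_m=l(P))\ge2/3$ for all $m\ge m_0$. It is infinite if there is no such $m_0$.

We compare risks in §3.1, treat consistency and learning rates in §3.2, and pass to trained classifiers in §3.3.

### 3.1. Risk Bounds at Every Distribution

Fix numbers $a_n\ge0$ that express the importance of each bag size. Let $f=(f_n)$ be measurable maps from bags to probability vectors on $\mathcal L$, and let $e_a$ be the point mass at the label $a$. Define
$$R(f,P)=\sum_na_n\,\mathbb E_P\|f_n(S_n)-e_{l(P)}\|_2^2 .$$

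**Theorem 1.** *Suppose that $R(f,P)<\infty$ for all $P\in\mathcal P$. For every $\varepsilon>0$ there is a countably supported Mother distribution whose posterior satisfies*
$$R(\eta,P)\le(1+\varepsilon)R(f,P)+\varepsilon\qquad\text{for every }P\in\mathcal P.$$

*Proof.* See Section B.2. ∎

For a finite family and one bag size, this is a form of the classical complete class theorem. Here the family is arbitrary, the prior is proper, and no limit of priors is taken.

A mistake of the Bayes classifier costs at least $1/2$ in squared loss, so Theorem 1 also bounds error probabilities. For example, suppose that a rule errs with probability $O(e^{-c'n})$ at each $P$. Taking $a_n=e^{cn}$ with $c<c'$ gives a Bayes classifier that errs with probability $O(e^{-cn})$ at each $P$.

### 3.2. From Hand-Crafted to Learned Rules

We now answer the question of the introduction.

**Theorem 2.** *The following are equivalent.*

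*(a) Some rule has $m(P)<\infty$ for every $P\in\mathcal P$.*

*(b) There is a countably supported Mother distribution such that, for every $P\in\mathcal P$, $\eta_n(l(P))\to1$ almost surely under $P$.*

*(c) For every Mother distribution $\mathscr M_0$ and every $\varepsilon>0$, there are $0<t\le\varepsilon$ and a countably supported $\mathscr M_1$ such that the posterior of $(1-t)\mathscr M_0+t\mathscr M_1$ satisfies $\eta_n(l(P))\to1$ in probability under every $P\in\mathcal P$.*

*Proof.* See Section B.4. ∎

Theorem 1 controls only a sum over bag sizes. It allows the posterior to trade early successes for late mistakes. The next result bounds the time of the last mistake.

Fix $\delta\in(0,1/2)$, and choose a set $\mathcal N$ of bag sizes and an overhead $\Lambda$ in one of two ways:
$$\begin{aligned}
&\text{(i)}&&\mathcal N=\{2,4,8,\dots\},&&\Lambda(n)=\log\bigl(\log(4n)/\delta\bigr);\\
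&\text{(ii)}&&\mathcal N=\{1,2,3,\dots\},&&\Lambda(n)=\log(4n/\delta).
\end{aligned}$$
The *effective size* of a bag is $n^\flat=\lfloor n/(C\Lambda(n))\rfloor$, where $C$ is a sufficiently large universal constant.

**Theorem 3.** *Let $T$ be a rule with $m(P)<\infty$ for every $P\in\mathcal P$. In each of the cases (i) and (ii), there is a countably supported Mother distribution with the following property. For every $P\in\mathcal P$, with probability at least $1-\delta$,*
$$\eta_n(l(P))\ge1-\delta\qquad\text{simultaneously for all }n\in\mathcal N\text{ with }n^\flat\ge m(P).$$
*Moreover, $\eta_n(l(P))\to1$ almost surely along $\mathcal N$.*

*Proof.* See Section B.3. ∎

Any bag can be reduced to a power of two by discarding at most half of it. So, for fixed $\delta$, the Bayes classifier needs $O(m\log\log m)$ observations at each distribution where $T$ needs $m$. The constant does not depend on the family, the number of variables or the number of labels.

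The iterated logarithm is necessary, already in a parametric additive noise model. The obstruction is a form of Lindley's (1957) paradox, and the same factor appears in sequential testing (Farrell, 1964).

**Theorem 4.** *There are a family of bivariate additive noise models labelled "$X\to Y$", "$X\leftarrow Y$" or "independent", a rule with finite sample complexity everywhere, and a constant $c>0$, such that every Mother distribution on the family fails in one of two ways:*

1. *At some member, its Bayes classifier is almost surely wrong for every $n$.*
2. *There are members $P_j$, integers $m_j\ge m(P_j)$ with $m_j\to\infty$, and powers of two $n_j\ge c\,m_j\log\log m_j$, such that its Bayes classifier errs on $n_j$ observations from $P_j$ with probability tending to one.*

*Proof.* See Section B.5. ∎

### 3.3. Training on Kernel Mean Embeddings

Let $\mathcal Z=\mathbb R^d$, and let $P_S$ be the empirical distribution of a bag $S$. Following Lopez-Paz et al. (2015), simulate $N$ labelled bags of size $n$ and train a classifier $\hat c_N$ on their embeddings $\mu(P_S)$.

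We assume that the expected error of $\hat c_N$ *under the simulator* tends, as $N\to\infty$, to the least error of any measurable classifier of embeddings. Learners with this property for every input distribution exist on all separable metric spaces (Hanneke et al., 2021).

**Theorem 5.** *Train on the Mother distribution constructed for Theorem 3, with $n\in\mathcal N$. For every $P\in\mathcal P$ with $m(P)\le n^\flat$,*
$$\limsup_{N\to\infty}\ \Pr_{S\sim P^n}\bigl[\hat c_N(\mu(P_S))\ne l(P)\bigr]\le\delta,$$
*where the probability includes the training data. If test cases come from any other Mother distribution $\mathscr M'$, the limit superior of the expected test error is at most $\delta+\mathscr M'(m(P)>n^\flat)$.*

*Proof.* See Section B.6. ∎

No relation between $\mathscr M$ and $\mathscr M'$ is needed. They may be mutually singular.

## 4. Extensions to Real-Valued Causal Quantities

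Simulators are also used to learn causal effects and other continuous targets. Let $(\mathcal L,d)$ be a separable metric space, and fix radii $r_1\ge r_2\ge\dots\ge0$. Redefine $m(P)$ as the least $m_0\ge1$ such that
$$P^m\bigl(d(T_m,l(P))\le r_m\bigr)\ge2/3\qquad\text{for all }m\ge m_0 .$$

**Theorem 6.** *Suppose that $m(P)<\infty$ for every $P\in\mathcal P$. In each of the cases (i) and (ii), there is a countably supported Mother distribution with the following property. For every $P\in\mathcal P$, with probability at least $1-\delta$,*
$$\eta_n\bigl(\{a:\ d(a,l(P))>600\,r_{n^\flat}\}\bigr)\le\delta\qquad\text{for all }n\in\mathcal N\text{ with }n^\flat\ge m(P).$$
*The left-hand side tends to zero almost surely along $\mathcal N$.*

*Proof.* See Section B.3. ∎

Theorem 3 is the case of the discrete metric with $r_m=0$. When $m(P)$ is bounded, Theorem 6 says that any uniform estimation rate, for any functional of any dominated model, is a uniform posterior contraction rate for one fixed prior. The only losses are a constant factor and the change from $n$ to $n^\flat$.

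## 5. Applications

### 5.1. All Identifiable Additive Noise Models

Let $\mathcal P$ consist of all laws on $\mathbb R^2$ that have a Lebesgue density, have finite second moments, and admit an additive noise model in exactly one direction. Label each law by that direction.

**Corollary 1.** *There is one Mother distribution on $\mathcal P$ whose Bayes classifier is almost surely eventually correct at every member of $\mathcal P$.*

*Proof.* We verify Theorem 2(a), following Mooij et al. (2016). Put $R=Y-\mathbb E[Y\mid X]$. A model $X\to Y$ exists if and only if $\|\mu(P_{X,R})-\mu(P_X\otimes P_R)\|=0$.

Estimate the regression function on half of the bag by a method that is $L_2$-consistent whenever $\mathbb EY^2<\infty$ (Stone, 1977). Compute the empirical version of the norm on the other half. The Gaussian feature map is bounded and Lipschitz, so this estimate is consistent.

Do the same in the reverse direction. Exactly one of the two limits is zero, so choosing the smaller score is a consistent rule. ∎

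This cannot be obtained from Schwartz's condition, which asks for positive prior mass on every Kullback–Leibler neighborhood of $P$. By Jensen's inequality, that condition forces $P_X$ to have finite divergence from the prior predictive density of $X$. This density is bounded on some $E\subseteq[0,1]$ of positive measure. Give $X$ a density $p$ on $E$ with $\int p\log p=\infty$, and let $Y$ be $X$ plus independent Gaussian noise. Then the divergence is infinite. The law belongs to $\mathcal P$, because the conditional laws of $X$ given $Y$ differ but share one bounded support, and so are not translates of each other.

### 5.2. Margins in the Embedding Space

Let $\mathcal Z=\mathbb R^d$ and let $\mathcal L$ be finite, for example the set of DAGs on $d$ vertices. Suppose that every $P$ has a positive margin
$$\Delta(P)=\inf\{\|\mu(P)-\mu(Q)\|:\ l(Q)\ne l(P)\}.$$
We have $\mathbb E\|\mu(P_{S_m})-\mu(P)\|^2\le1/m$. By Markov's inequality, the rule that selects the nearest class has $m(P)\le\lceil12/\Delta(P)^2\rceil$. Theorem 3 gives one Mother distribution whose Bayes classifier needs $O(\Delta^{-2}\log\log(1/\Delta))$ observations at every distribution of small margin $\Delta$.

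### 5.3. A Doob Theorem Without Exceptional Set

Take $l(P)=\mu(P)$, $T_m=\mu(P_{S_m})$ and $r_m=\sqrt{3/m}$. Then $m(P)=1$, and Theorem 6 gives the following.

**Corollary 2.** *Every dominated family on $\mathbb R^d$ carries a countably supported prior whose posterior contracts at rate $\sqrt{\log n/n}$ in the embedding distance, almost surely at every member.*

The Gaussian embedding distance metrizes weak convergence (Simon-Gabriel et al., 2023). Hence this posterior is weakly consistent everywhere.

## 6. Future Work

Three questions remain open. The first is to find conditions under which these Mother distributions can be sampled efficiently and learned from polynomially many bags. The second is whether the $\log\log$ overhead is attainable at all bag sizes, where our upper bound is logarithmic. The third is whether Theorem 6 has an analogue for continuous labels that can be estimated consistently but at no common rate.

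## A. Domination and Measurability Considerations

We give $\mathcal P$ the $\sigma$-algebra generated by $l$ and the maps $Q\mapsto Q(A)$. Weights have countable support, so prices need not be measurable. Every $L_n^w$ is finite $\nu^n$-almost everywhere.

If $w$ is covering, each $P^n$ is absolutely continuous with respect to the law of a simulated bag. All versions of $\eta_n$ then agree $P^n$-almost surely. Every Mother distribution that we construct contains a covering weight, so our results hold for every version of the posterior.

**Lemma 2.** *For every price there are covering weights of arbitrarily small cost.*

*Proof.* A dominated family contains a countable subfamily with the same common null sets (Halmos & Savage, 1949). Apply this to $\{P^n:P\in\mathcal P\}$ for each $n$, and list all the distributions obtained as $Q_1,Q_2,\dots$. Put $w(Q_i)=\varepsilon2^{-i}/V(Q_i)$. The set $\{L_n^w=0\}$ is null for every $Q_i^n$, and hence for every $P^n$. ∎

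Domination cannot simply be omitted. Let $\mathcal P$ consist of the point masses on $\mathbb R$, labelled by sign. Every Mother distribution gives probability zero to some point, and a Bayes classifier may output the wrong label there.

## B. Proofs

For a nonnegative summable vector $v=(v_a)_{a\in\mathcal L}$, let
$$H(v)=\min_f\sum_av_a\|f-e_a\|_2^2=\|v\|_1-\frac{\|v\|_2^2}{\|v\|_1},$$
where $f$ ranges over probability vectors. Here and below, $0/0=0$. The function $H$ is nondecreasing in each coordinate. For $v\ne0$, its right derivative in the direction $e_a$ is $\bigl\|v/\|v\|_1-e_a\bigr\|_2^2$.

For $x,y\ge0$, let $h(x,y)=xy/(x+y)$. This function is concave, nondecreasing in both arguments, and at most $y$. Its right derivative in $x$ is $(y/(x+y))^2$.

### B.1. Lemma 1

Write $w\preceq w'$ if $w\le w'$ and $\|w'\|-\|w\|\le\Phi(w')-\Phi(w)$. This relation is reflexive and transitive. If $w\succeq w_0$, then $\|w\|-\|w_0\|\le\alpha\|w\|+\kappa$, which gives the stated bound on the cost.

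Given $w_i\succeq w_0$, put $\sigma_i=\sup\{\|w'\|:w'\succeq w_i\}<\infty$. Choose $w_{i+1}\succeq w_i$ with $\|w_{i+1}\|\ge\sigma_i-2^{-i}$. The $w_i$ increase to a weight $w$ with $\|w\|=\lim_i\|w_i\|$. For $j\ge i$, monotonicity of $\Phi$ gives
$$\Phi(w)-\Phi(w_i)\ge\Phi(w_j)-\Phi(w_i)\ge\|w_j\|-\|w_i\|.$$
Letting $j\to\infty$ shows that $w\succeq w_i$ for every $i$. The case $i=0$ is (1).

If $w'\succeq w$, then $\|w'\|\le\sigma_i\le\|w\|+2^{-i}$ for every $i$, so $w'=w$. Thus $w+t\mathbf 1_P\not\succeq w$, which gives (2). ∎

### B.2. Theorem 1

Set $V(P)=(1+\varepsilon)R(f,P)+\varepsilon$ and
$$\Phi(w)=\sum_na_n\int H\Bigl(\sum_Qw(Q)\,q(S)\,e_{l(Q)}\Bigr)\,d\nu^n(S).$$
Using $f_n(S)$ in the minimum that defines $H$ gives
$$\Phi(w)\le\sum_Qw(Q)R(f,Q)\le\|w\|/(1+\varepsilon).$$
Apply Lemma 1 from a covering $w_0$, and let $\mathscr M=w/|w|$.

Divide (2) by $t$ and let $t\downarrow0$. The difference quotients under the integrals are nonnegative, and they converge almost everywhere to $p(S)\|\eta_n-e_{l(P)}\|_2^2$. Fatou's lemma gives $R(\eta,P)\le V(P)$. ∎

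### B.3. Theorems 3 and 6

It suffices to prove Theorem 6. We let the importance of a bag size depend on the data, which does not change the posterior. This importance grows whenever the rule appears to have changed its mind, so that the period after the last change dominates. Counting mind changes is an idea from inductive inference (Putnam, 1965).

Let $\lambda_0\le\lambda_1\le\cdots$ satisfy
$$\lambda_k\ge\max\{1,\log(2k+2)\},\qquad\lambda_{k+1}\le2\lambda_k.$$
Put $n_k=C_0\lambda_k2^k$ and $\mathcal N_k=\mathcal N\cap[n_k,n_{k+1})$, where $C_0\ge1$ is the universal constant of Step 3. Assume that
$$\sum_k|\mathcal N_k|\,e^{-\lambda_k}\le\delta.\tag{3}$$
We choose such a sequence in Step 6.

**Step 1: Amplification.** We use the median device of Nemirovski & Yudin (1983). Split the first $100\cdot2^k$ observations into 100 batches and apply $T_{2^k}$ to each. Let $U_k$ be the first output that lies within $2r_{2^k}$ of more than 50 outputs. If there is none, let $U_k$ be the first output.

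Call $P$ *settled at $k$* if $2^k\ge m(P)$. In that case Hoeffding's inequality shows that, with probability at least $1-e^{-50/9}>199/200$, more than 50 outputs lie within $r_{2^k}$ of $l(P)$. On this event, $d(U_k,l(P))\le3r_{2^k}$.

Define the metrics
$$d_k(a,b)=\min\{1,\ d(a,b)/(600\,r_{2^k})\},$$
read as $\mathbb 1\{a\ne b\}$ if $r_{2^k}=0$. They are nondecreasing in $k$. Put
$$\gamma_k(P)=\mathbb E_P\,d_k(U_k,l(P)),\qquad D_P(i,j)=\mathbb E_P\,d_i(U_i,U_j)\quad(i<j),$$
where $U_i$ and $U_j$ are computed from the same sequence. If $P$ is settled at $k$, then
$$\gamma_i(P)\le0.01\quad(i\ge k),\qquad D_P(i,j)\le0.02\quad(k\le i<j).\tag{4}$$

**Step 2: A score for mind changes.** Let
$$s_k(P)=\max\sum_t\lambda_{i_t}\bigl(D_P(i_t,j_t)-0.02\bigr).\tag{5}$$
The maximum is over chains $0\le i_1<j_1\le i_2<j_2\le\dots\le k$, including the empty chain. Put $s(P)=\sup_ks_k(P)\ge0$. We claim that
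$$s(P)\le s_k(P)+0.02\lambda_k\qquad\text{if $P$ is settled at }k,\tag{6}$$
$$s(Q)\ge s_k(Q)+\lambda_k\bigl(\gamma_k(Q)-0.03\bigr)\qquad\text{for all $Q$ and }k.\tag{7}$$

For (6), take any finite chain. Its terms with $i_t\ge k$ are nonpositive by (4). At most one of its pairs has $i<k<j$, and for that pair
$$D_P(i,j)\le D_P(i,k)+D_P(k,j)\le D_P(i,k)+0.02.$$
Delete the former terms and replace this pair by $(i,k)$. This proves (6). In particular, $s(P)<\infty$.

For (7), take $j>k$ at which $Q$ is settled. The triangle inequality gives $D_Q(k,j)\ge\gamma_k(Q)-0.01$. Append $(k,j)$ to a chain attaining $s_k(Q)$.

**Step 3: Estimating the score.** Fix $k$ and put $A=10^7$. For each $0\le j\le k$, reserve
$$M_j=\lceil A\lambda_k\rceil(k-j+1)^4$$
blocks of $100\cdot2^j$ observations, all disjoint. Since $\sum_{t\ge0}(t+1)^42^{-t}<\infty$, they use at most $C_0\lambda_k2^k=n_k$ observations for a universal $C_0$. We place them at the start of the sequence.

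Let $\hat D(i,j)$ be the average of $d_i(U_i,U_j)$ over the blocks of level $j$. Define $\hat s_k$ by using $\hat D$ in (5). For a label $a$, let $\hat\gamma_k(a)$ be the average of $d_k(U_k,a)$ over the blocks of level $k$. These are all functions of $S_n$ when $n\ge n_k$.

For $Q\in\mathcal P$, put
$$\xi_Q=|\hat\gamma_k(l(Q))-\gamma_k(Q)|+\sum_{j=1}^k\max_{i<j}|\hat D(i,j)-D_Q(i,j)|.$$
The right endpoints of a chain are distinct, so
$$|\hat s_k-s_k(Q)|+\lambda_k|\hat\gamma_k(l(Q))-\gamma_k(Q)|\le\lambda_k\xi_Q.\tag{8}$$

The maximal inequality for averages of $[0,1]$-valued variables gives
$$\mathbb E_Q\xi_Q\le\frac1{2\sqrt{M_k}}+\sum_{j=1}^k\sqrt{\frac{\log(2j)}{2M_j}}\le\frac2{\sqrt A}.$$
Changing one block of level $j$ changes $\xi_Q$ by at most $2/M_j$. The sum of the squares of these bounds is $\sum_j4/M_j\le8/(A\lambda_k)$. The exponential form of McDiarmid's (1989) inequality therefore gives, for $\theta\ge0$,
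$$\mathbb E_Qe^{\theta\xi_Q}\le\exp\Bigl(\frac{2\theta}{\sqrt A}+\frac{\theta^2}{A\lambda_k}\Bigr).$$
In particular,
$$\mathbb E_Qe^{1000\lambda_k\xi_Q}\le e^{\lambda_k},\qquad \Pr\nolimits_Q(\xi_Q>0.01)\le e^{-9\lambda_k}.\tag{9}$$

**Step 4: The Mother distribution.** Say that a label $a$ is *accepted at level $k$* if $\hat\gamma_k(a)\le1/2$, and *rejected* otherwise. Define
$$V(Q)=e^{20s(Q)}\ge1,\qquad W_k=e^{20\hat s_k+7\lambda_k}.$$
By (7) and (8),
$$\hat s_k+\lambda_k\hat\gamma_k(l(Q))\le s(Q)+0.03\lambda_k+\lambda_k\xi_Q.$$
If $l(Q)$ is rejected, this gives $\hat s_k\le s(Q)-0.47\lambda_k+\lambda_k\xi_Q$. By (9), for every $Q$, whether settled or not,
$$\mathbb E_Q\bigl[W_k;\ l(Q)\text{ rejected}\bigr]\le V(Q)\,e^{-2.4\lambda_k}\,\mathbb E_Qe^{20\lambda_k\xi_Q}\le V(Q)\,e^{-\lambda_k}.\tag{10}$$

For $n\in\mathcal N_k$, write $L_n^w=G_n^w+B_n^w$. Here $G_n^w$ collects the terms whose label is accepted at level $k$, and $B_n^w$ collects the others. Let
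$$\Phi(w)=\sum_k\sum_{n\in\mathcal N_k}\int W_k\,h(G_n^w,B_n^w)\,d\nu^n.$$
This function is nondecreasing. By $h(x,y)\le y$, (10) and (3), we have $\Phi(w)\le\delta\|w\|\le\|w\|/2$.

Apply Lemma 1 from any covering $w_0$. It gives $w\ge w_0$ that satisfies (2) and $\|w\|\le2\|w_0\|$. Set $\mathscr M=w/|w|$.

**Step 5: The posterior at an arbitrary $P$.** The posterior probability of the rejected labels is $\zeta_n=B_n^w/L_n^w$. Divide (2) by $t$ and keep only the term of one $n\in\mathcal N_k$, on the event that $l(P)$ is accepted. Everything discarded is nonnegative. Fatou's lemma gives
$$\mathbb E_P\bigl[W_k\zeta_n^2;\ l(P)\text{ accepted}\bigr]\le V(P).\tag{11}$$

Let $P$ be settled at $k$. On the event $\xi_P\le0.01$, three facts hold.

- By (4), $\hat\gamma_k(l(P))\le0.02$, so $l(P)$ is accepted.
- By (6) and (8), $\hat s_k\ge s(P)-0.03\lambda_k$, so $W_k\ge V(P)e^{6\lambda_k}$.
- Every accepted $a$ satisfies $d_k(a,l(P))\le\hat\gamma_k(a)+\hat\gamma_k(l(P))<1$, so $d(a,l(P))\le600\,r_{2^k}$.

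The first two facts and (11) give $\mathbb E_P[\zeta_n^2;\ \xi_P\le0.01]\le e^{-6\lambda_k}$. Now use Markov's inequality, (9) and the third fact. Outside an event of probability at most $e^{-4\lambda_k}+e^{-9\lambda_k}\le e^{-\lambda_k}$,
$$\eta_n\bigl(\{a:d(a,l(P))>600\,r_{2^k}\}\bigr)\le\zeta_n\le e^{-\lambda_k}\le\delta.\tag{12}$$

By (3), with probability at least $1-\delta$, (12) holds for all settled $k$ and all $n\in\mathcal N_k$. By the Borel–Cantelli lemma, it holds almost surely for all large $n\in\mathcal N$, and $e^{-\lambda_k}\to0$.

**Step 6: Choice of $\lambda_k$.** Note that $n_{k+1}\le4n_k$.

In case (i), take $\lambda_k=\log(2(k+2)^2/\delta)$. Then $|\mathcal N_k|\le2$, and (3) holds.

In case (ii), take $\lambda_k=C_1(k+\log(e/\delta))$. Then $|\mathcal N_k|e^{-\lambda_k}\le4C_02^ke^{-\lambda_k/2}$, and (3) holds for a large universal $C_1$.

Both choices meet the conditions stated before (3). In both cases there is a universal $C_2$ with $\lambda_k\le C_2\Lambda(n)$ whenever $2^k\le n$. Set $C=4C_0C_2$.

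Let $n\in\mathcal N$ satisfy $n^\flat\ge m(P)\ge1$. Then $n\ge C\Lambda(n)\ge n_0$, so $n\in\mathcal N_k$ for some $k$. For this $k$ we have $2^k\le n$ and
$$2^k\ge\frac{n}{4C_0\lambda_k}\ge n^\flat.$$
Hence $P$ is settled at $k$ and $r_{2^k}\le r_{n^\flat}$. The theorem follows from (12). ∎

### B.4. Theorem 2

Theorem 3 in case (ii) shows that (a) implies (b). Each of (b) and (c) implies (a), by taking the Bayes classifier as the rule. It remains to prove (c) from (a).

The error of $\mathscr M_0$ may decay arbitrarily slowly. We therefore need a way to outweigh a fixed measure over a long range of bag sizes, at a cost that does not depend on the range.

**Lemma 3.** *Let $\rho$ be a finite measure on $\mathcal Z^\infty$, of mass $|\rho|$, whose marginals have densities $\rho_n$ with respect to $\nu^n$. Let $\mathcal Q\subseteq\mathcal P$, $K\in\mathbb N$ and $\tau>0$. There is a weight $u$ on $\mathcal Q$ with $|u|\le|\rho|/\tau$ such that*
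$$\mathbb E_P\Bigl(\frac{\rho_n}{\rho_n+L_n^u}\Bigr)^2\le\tau\qquad\text{for all }P\in\mathcal Q,\ n\le K.$$

*Proof.* Put $\Phi_n(u)=\int h(L_n^u,\rho_n)\,d\nu^n\le|\rho|$. Jensen's inequality in the last coordinate gives $\Phi_n\ge\Phi_{n+1}$.

Start from $u_{K+1}=0$. For $n=K,\dots,1$, obtain $u_n\ge u_{n+1}$ by applying Lemma 1 on $\mathcal Q$ to $\Phi_n$, with the constant price $\tau$. By (2) and Fatou's lemma, $u_n$ satisfies the required inequality at size $n$. So does the larger weight $u=u_1$. By (1),
$$\tau(|u_n|-|u_{n+1}|)\le\Phi_n(u_n)-\Phi_n(u_{n+1})\le\Phi_n(u_n)-\Phi_{n+1}(u_{n+1}).$$
Summing over $n$ gives $\tau|u|\le\Phi_1(u_1)\le|\rho|$. ∎

**Construction.** Let $V$ be the price of Section B.3 in case (ii), with $\delta=1/4$. List the nonempty sets $\{P:l(P)=a,\ V(P)\le b\}$, for $a\in\mathcal L$ and $b\in\mathbb N$, as $\mathcal Q_1,\mathcal Q_2,\dots$, allowing repetitions. They cover $\mathcal P$. Let $b_j$ bound $V$ on $\mathcal Q_j$.

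By (b), there are classifiers $c_n$ that are almost surely eventually correct at every $P$. Draw $Q\sim\mathscr M_0$ and an i.i.d. sequence from $Q$. Let $\sigma$ be the last $n$ with $c_n(S_n)\ne l(Q)$, or zero if there is none. Since $\sigma<\infty$ almost surely, we can choose integers $K_1<K_2<\cdots$ with
$$\Pr(\sigma>K_k)\le\frac{\varepsilon\,8^{-k}}{4(b_1+\dots+b_k)}.$$
Let $\rho^k$ be the law of the sequence restricted to the event $K_k<\sigma\le K_{k+1}$.

For each $j\le k$, apply Lemma 3 with $\rho^k$, $\mathcal Q_j$, $K_{k+1}$ and $\tau=4^{-k}$, and call the result $u_{kj}$. Under the price $V$, these weights have total cost at most $\varepsilon/4$. Add a covering weight of cost at most $\varepsilon/4$, and use the sum as $w_0$ in Step 4 of Section B.3.

The resulting $w$ dominates every $u_{kj}$ and has $|w|\le\|w\|\le\varepsilon$. Our Mother distribution is $(\mathscr M_0+w)/(1+|w|)$.

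**Consistency.** Fix $P\in\mathcal Q_j$. Let $F_n$ be the density, under $\mathscr M_0$, of the law of $S_n$ restricted to the event $l(Q)\ne l(P)$. The posterior probability of a wrong label is at most its posterior probability under $w/|w|$, plus $F_n/(F_n+L_n^w)$. The first term tends to zero almost surely by Section B.3.

Let $n>K_j$. On the set $\{c_n=l(P)\}$, a simulated label different from $l(P)$ forces $\sigma\ge n$. So, almost everywhere on this set,
$$F_n\le\sum_{k:\,K_{k+1}\ge n}\rho_n^k,$$
and every index in the sum satisfies $k\ge j$. The map $x\mapsto x/(x+L_n^w)$ is increasing and subadditive. Lemma 3 and the Cauchy–Schwarz inequality therefore give
$$\mathbb E_P\frac{F_n}{F_n+L_n^w}\le P^n\bigl(c_n\ne l(P)\bigr)+\sum_{k:\,K_{k+1}\ge n}2^{-k}\longrightarrow0.\qquad∎$$

### B.5. Theorem 4

For $\beta\in[0,1]$, let $P_\beta$ be the law of $(X,Y)$ with $Y=\beta\,\mathrm{sign}(X)+E$, where $X$ and $E$ are independent standard Gaussians. For $\beta>0$, label $P_\beta$ by "$X\to Y$", and label its image under swapping the coordinates by "$X\leftarrow Y$". Label $P_0$ "independent".

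**The rule.** The statistic $g(x,y)=y\,\mathrm{sign}(x)-x\,\mathrm{sign}(y)$ changes sign under swapping. Its second moment is at most $3$ throughout the family, and its mean under $P_0$ is zero. Under $P_\beta$, its mean is
$$\beta-\mathbb E|X|\,\Pr(|E|<\beta)\ge(1-2/\pi)\beta\ge\beta/3.$$
Let $T_m$ output "$X\to Y$" if the average of $g$ exceeds $3/\sqrt m$, "$X\leftarrow Y$" if it is below $-3/\sqrt m$, and "independent" otherwise. Chebyshev's inequality gives $m(P_0)=1$ and $m(P_\beta)\le325/\beta^2$. The same bound holds for the swapped laws.

**The Bayes classifier.** If $\mathscr M(\{P_0\})=0$, the first alternative holds at $P_0$. Otherwise, let $\pi_+$ be the finite measure on $(0,1]$ that $\mathscr M$ induces on the parameters with label "$X\to Y$".

Put $\beta_j=e^{-j^2}$ and $I_j=(\beta_j/j,\,4\beta_j]$. These intervals are disjoint, so $\pi_+(I_j)\le1/j$ for infinitely many $j$. Restrict to large such $j$, and choose a power of two $n_j$ with
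$$\tfrac18\log j<n_j\beta_j^2\le\tfrac14\log j.$$

Under $P_{\beta_j}$, the average of $Y\,\mathrm{sign}(X)$ over $n_j$ observations has law $N(\beta_j,1/n_j)$. It is therefore at most $2\beta_j$ with probability tending to one. On that event, the posterior odds of "$X\to Y$" against "independent" are at most
$$\frac1{\mathscr M(\{P_0\})}\int\exp\bigl(2n_jb\beta_j-n_jb^2/2\bigr)\,d\pi_+(b).$$

On $I_j$ the integrand is at most $e^{2n_j\beta_j^2}\le\sqrt j$, so $I_j$ contributes at most $j^{-1/2}$ to the integral. Outside $I_j$ the integrand is at most $2$, and it tends to zero for each fixed $b>0$. By dominated convergence, the odds tend to zero. Hence the Bayes classifier errs with probability tending to one.

Finally, $m_j=\lfloor325/\beta_j^2\rfloor$ satisfies $m_j\ge m(P_{\beta_j})$ and $\log\log m_j\sim2\log j$. So $n_j\ge c\,m_j\log\log m_j$ for a universal $c>0$. ∎

### B.6.Theorem 5

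The Gaussian kernel is characteristic, so $\mu(P_S)$ determines a bag of size $n$ up to order. On lexicographically sorted bags, the embedding is an injective Borel map, and it has a Borel inverse by the Lusin–Souslin theorem. The posterior does not depend on the order of the bag. Hence it is a measurable function of the embedding, and the least error of a classifier of embeddings is the error of the Bayes classifier.

Fix $P$ with $m(P)\le n^\flat$, and let $\mathcal A$ be the set of bags with $\eta_n(l(P))\ge1-\delta$. By Theorem 3, $P^n(\mathcal A)\ge1-\delta$. Let $\psi_N(S)$ be the probability, over the training data, that $\hat c_N(\mu(P_S))\ne l(P)$.

On $\mathcal A$, any prediction other than $l(P)$ has conditional excess error at least $1-2\delta$ under the simulator. The expected excess error of $\hat c_N$ is therefore at least
$$\frac{1-2\delta}{|w|}\int_{\mathcal A}\psi_N\,L_n^w\,d\nu^n,$$
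so this integral tends to zero.

Since $w$ is covering, $P^n$ is absolutely continuous with respect to $L_n^w\,d\nu^n$. As $0\le\psi_N\le1$, it follows that $\int_{\mathcal A}\psi_N\,dP^n\to0$. This proves the first claim. The second follows by integrating over $\mathscr M'$ and applying the reverse Fatou lemma. ∎
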